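# Dependence Between Features Changes Class-Balance Bias in Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The lasso, ridge regression, and the elastic net shrink the coefficient of a binary feature by an amount that depends on its class balance and its scaling. Larsson and Wallin found the limit of the expected coefficient under growing imbalance, assuming orthogonal features, normal noise, and a fixed design. We determine this limit for dependent features, non-normal noise, and random binary designs. The limit changes even when all correlations tend to zero, and it can change sign. We characterize the non-degenerate designs for which the orthogonal formula remains true. We also show that skewed noise adds a further bias under standardization unless the minority class is much larger than the square root of the sample size. The proofs rest on an exact formula for the expected estimate that holds for every design. Finally, we give a finite-sample result whose constants do not depend on the number of features.

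## 1 Introduction

A regularized regression model balances fit against the size of its coefficients, so its estimates depend on the units of the features. Suppose that feature $j$ is divided by $s_j>0$ before fitting and that the coefficients are reported on the original scale. The elastic net (Zou and Hastie, 2005) then solves

$$
\operatorname*{minimize}_{\beta_0\in\mathbb R,\ \beta\in\mathbb R^p}\ \frac12\|y-\beta_0-X\beta\|^2+\lambda_1\sum_j s_j|\beta_j|+\frac{\lambda_2}{2}\sum_j s_j^2\beta_j^2. \tag{1}
$$

The lasso has $\lambda_2=0$ and ridge regression has $\lambda_1=0$.

For a binary feature with class balance (proportion of ones) $q_j$, Larsson and Wallin (2025) take $s_j=(q_j-q_j^2)^\delta$. Their main result, Theorem 3.1 of that paper, assumes a fixed orthogonal design and independent normal noise with variance $\sigma_\varepsilon^2$. Provided that at least one penalty is positive, it gives

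$$
\lim_{q_j\to1^-}\operatorname E\hat\beta_j=
\begin{cases}
0&\text{if }0\le\delta<\frac12,\\
\kappa\beta_j^*&\text{if }\delta=\frac12,\\
\beta_j^*&\text{if }\delta>\frac12,
\end{cases}
\qquad
\kappa=\frac{2n}{n+\lambda_2}\,\Phi\!\left(-\frac{\lambda_1}{\sigma_\varepsilon\sqrt n}\right). \tag{2}
$$

They argue that orthogonality matters little, partly because correlations with an imbalanced feature tend to zero.

Table 1 shows that the limit can nevertheless have the opposite sign. The correlation in this example is of order $\sqrt{1-q_1}$. But so is the standard deviation of the first feature, and passing from correlations to coefficients divides by that standard deviation.

**Table 1.** Limit of $\operatorname E\hat\beta_1$ as $q_1\to1$ when a second, balanced binary feature equals one wherever the first equals zero. See Section 4.1.

| Model | $\beta^*$ | Formula (2) | Actual limit |
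|---|---|---|---|
| Ridge, $\delta=1/2$, $\lambda_2=n$ | $(1,8)$ | $1/2$ | $-1/2$ |
| Ridge, $\delta=1$, $\lambda_2=4n$ | $(1,8)$ | $1$ | $-1$ |
| Lasso, $\delta=1$, $\lambda_1=4n$ | $(1,\beta_2^*)$ | $1$ | tends to $-1$ as $\beta_2^*\to\infty$ |

To our knowledge, (2) has not been extended to dependent features. Larsson (2026) studies the scaling of a rare feature in stochastic gradient descent, with independent features. Knight and Fu (2000) give weak limits of the lasso for general designs, and Ewald and Schneider (2020) give its finite-sample distribution, but neither treats the class-balance limit. Weak convergence of the estimator does not determine that limit, because for $\delta\ge1/2$ the mean is of smaller order than the standard deviation.

This paper makes four contributions.

1. We derive an exact formula for $\operatorname E\hat\beta$ and use it to extend (2) to dependent features that become imbalanced at arbitrary rates, to non-normal noise, and to random binary designs (Sections 3 and 3.1).
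2. We characterize when (2) remains true and show that $\kappa$ is the largest possible response of a standardized rare feature to its own coefficient (Section 3.2).
3. We find the leading effect of skewed noise, which shows that our condition for such noise is sharp (Section 3.3).
4. We prove a finite-sample version for any number of features (Section 3.4).

## 2 Normalization

Let $y=\beta_0^*+X\beta^*+\varepsilon$, where $X$ is a fixed $n\times p$ matrix with non-constant columns. Let $\Sigma$ be the uncorrected sample covariance matrix of the features and put $\nu_j=\Sigma_{jj}$. If (1) has several solutions, $\hat\beta$ is the one that minimizes $\sum_j\nu_j\beta_j^2$.

**Definition 1 (Contrast matrix).** The *contrast matrix* $G$ has entries $G_{jk}=\Sigma_{jk}/\nu_j$.

If feature $j$ is binary, then $\nu_j=q_j-q_j^2$, and $G_{jk}$ is the mean of feature $k$ where $x_{ij}=1$ minus its mean where $x_{ij}=0$. This difference need not shrink as $q_j\to1$.

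Let $U$ have as columns $u_j$ the centered features scaled to unit length, and let $R=U^\top U$ be the correlation matrix. Then

$$
G_{jk}=R_{jk}\sqrt{\nu_k/\nu_j},\qquad R_{jk}^2=G_{jk}G_{kj}. \tag{3}
$$

In particular, $G$ and $R$ have the same principal minors. Put

$$
\tau=\frac{\sigma_\varepsilon}{\sqrt n},\quad b=\frac{\lambda_1}{\sigma_\varepsilon\sqrt n},\quad \alpha=\frac{\lambda_2}{n},\quad \ell_j=\frac{bs_j}{\sqrt{\nu_j}},\quad r_j=\frac{\alpha s_j^2}{\nu_j},\quad \theta_j=\frac{\sqrt{\nu_j}\,\beta_j^*}{\tau},
$$

so that $\kappa=2\Phi(-b)/(1+\alpha)$. With $\xi=U^\top\varepsilon/\sigma_\varepsilon$, a change of variables in (1) gives

$$
\hat\beta_j=\frac{\tau}{\sqrt{\nu_j}}\,T_j(R\theta+\xi),\qquad
T(w)=\operatorname*{argmin}_t\Big\{\tfrac12t^\top Rt-w^\top t+\sum_j\big(\ell_j|t_j|+\tfrac12r_jt_j^2\big)\Big\}. \tag{4}
$$

Writing $S_\ell(x)=\operatorname{sign}(x)\max(|x|-\ell,0)$, the optimality conditions are

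$$
t_j=\frac{S_{\ell_j}(V_j)}{1+r_j},\qquad V=w-(R-I)t. \tag{5}
$$

For a support $A$, let $Q_A=R_{AA}+\operatorname{diag}(r_A)$. For a feature $j$, with $B=A\setminus\{j\}$, define

$$
c_j=\frac{\mathbf 1\{j\in A\}}{1+r_j},\qquad H_j=U_BQ_B^+U_B^\top,\qquad h_j=u_j^\top H_ju_j, \tag{6}
$$

where $+$ denotes the pseudoinverse. We have $0\preceq H_j\preceq I$. The number $h_j$ measures how well the other selected features explain feature $j$.

## 3 Ridge, Lasso, and Elastic Net Regression

Without orthogonality, $\hat\beta$ has no closed form, but its mean is a mixture of simple estimates. Let $\beta^A$ be the *noiseless ridge fit* on $A$: the solution of (1) with $\lambda_1=0$, response $X\beta^*$, and only the features in $A$. Write $\hat\beta(y)$ for the estimate from response $y$, and set

$$
\pi_A=\int_0^1\Pr\big(\operatorname{supp}\hat\beta(aX\beta^*+\varepsilon)=A\big)\,da.
$$

**Theorem 3.1.** *For every design, all $\lambda_1,\lambda_2\ge0$, and every integrable noise vector,*

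$$
\operatorname E\hat\beta=\operatorname E\hat\beta(\varepsilon)+\sum_{A\subseteq[p]}\pi_A\beta^A. \tag{7}
$$

*The first term is zero if $\varepsilon$ and $-\varepsilon$ have the same distribution.*

All proofs are in Appendix B. This one integrates the piecewise affine form of the estimator, which is known from work on degrees of freedom (Tibshirani and Taylor, 2012). It reduces a delicate limit of means to a limit of selection probabilities.

### 3.1 Binary Features

For fixed $n$, a non-constant binary feature has $q_j\le1-1/n$, so (2) is the limit of a formula. With normal noise, (4) depends on $n$ only through $\tau$, $b$, and $\alpha$. We therefore hold these three numbers fixed and let $n\to\infty$, which realizes the same limit along actual designs. Bars denote limits. We assume the following.

- **(C1)** The quantities $p$, $\beta^*$, $\tau>0$, and $(b,\alpha)\ne(0,0)$ are fixed.
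- **(C2)** Each feature is *rare* ($j\in\mathcal R$) or *common* ($j\in\mathcal C$). Rare features are binary, with $\nu_j\to0$ at arbitrary rates and $s_j=\nu_j^\delta$. Common features may be of any type, and their $\nu_j$ and $s_j$ have finite positive limits.
- **(C3)** $G\to\bar G$. If $\alpha=0$, then $\bar G$ is invertible. If $\delta>1/2$, then $\bar G_{\mathcal{RR}}$ is invertible.
- **(C4)** The variables $\varepsilon_i/\sigma_\varepsilon$ are independent and share a fixed law with mean zero and variance one. Let $L^2$ be the largest diagonal entry of the projection onto the column space of $U$. Either (a) the law is normal, or (b) it is symmetric and $L\to0$, or (c) it has a finite fourth moment and $L^2/\min_j\nu_j\to0$.

For bounded features, $G$ always converges along a subsequence, and for the standardized elastic net (C3) asks for nothing more than convergence. If the features are bounded and $\bar G$ is invertible, then $L^2\asymp1/(n\min_j\nu_j)$. In that case (b) requires every minority class to grow, and (c) requires it to grow faster than $\sqrt n$.

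By (3), $R$ has a limit $\bar R$. Two Gaussian versions of (4) enter the result.

- Let $m$ be the expected estimate when only the common features are present, with their limiting parameters and $\xi\sim\mathrm{Normal}(0,\bar R_{\mathcal{CC}})$.
- For $A\subseteq\mathcal R$, let $\bar\pi_A$ be the probability of support $A$ when only the rare features are present, with correlation matrix $\bar R_{\mathcal{RR}}$, $\ell_j=b$, $r_j=\alpha$, $\theta=0$, and $\xi\sim\mathrm{Normal}(0,\bar R_{\mathcal{RR}})$.

Matrices indexed by $A$ are padded with zeros after inversion. Our main result is the following.

**Theorem 3.2.** *Assume (C1)–(C4) and put*

$$
g=\bar G_{\mathcal{RR}}\beta^*_{\mathcal R}+\bar G_{\mathcal{RC}}(\beta^*_{\mathcal C}-m).
$$

*Then $\operatorname E\hat\beta_{\mathcal C}\to m$ and*

$$
\lim\operatorname E\hat\beta_{\mathcal R}=
\begin{cases}
0&\text{if }0\le\delta<\frac12,\\[2pt]
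\displaystyle\sum_{A\subseteq\mathcal R}\bar\pi_A(\bar G_{AA}+\alpha I)^{-1}g&\text{if }\delta=\frac12,\\[2pt]
\bar G_{\mathcal{RR}}^{-1}\,g&\text{if }\delta>\frac12.
\end{cases}
$$

Normal noise and $\bar G=I$ give (2). With a single rare feature $j$, the limit is (2) with $\beta_j^*$ replaced by

$$
\beta_j^*+\sum_{k\in\mathcal C}\bar G_{jk}(\beta_k^*-m_k).
$$

The rare feature thus absorbs part of what the penalty removes from the common features, although it is asymptotically uncorrelated with all of them. The mechanism is related to the regularization-induced confounding of Hahn et al. (2018).

The theorem also covers random designs. A column that happens to be constant receives coefficient zero.

**Corollary 3.3.** *Let all features be binary with $s_j=\nu_j^\delta$. Let the rows of $X$ be independent, identically distributed, and independent of the noise, which is as in (C4) with a symmetric law. Suppose that the population moments satisfy (C1)–(C3), with $\bar G$ invertible and $n\min_j\nu_j\to\infty$. Then the limits in Theorem 3.2 hold for the expectation over both $X$ and $\varepsilon$.*

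### 3.2 The Orthogonality Assumption

Under standardization ($\delta=1/2$), the limit depends on $\beta^*_{\mathcal R}$ through the matrix

$$
K=\sum_{A\subseteq\mathcal R}\bar\pi_A(\bar G_{AA}+\alpha I)^{-1}\bar G_{\mathcal{RR}}.
$$

**Theorem 3.4.** *Assume (C1)–(C4) with $\bar G$ invertible.*

1. *For every rare feature, $K_{jj}\le\kappa$, with equality if and only if $\bar R_{jk}=0$ for all $k\ne j$.*
2. *For $\delta=1/2$, formula (2) holds for all rare features and all $\beta^*$ if and only if $\bar G_{\mathcal{RC}}=0$ and $\bar G_{\mathcal{RR}}=I$.*
3. *For $\delta>1/2$, it holds for all rare features and all $\beta^*$ if and only if $\bar G_{\mathcal{RC}}=0$.*

The first part is in line with the simulations of Larsson and Wallin (2025, Appendix A), where correlation appears to strengthen the effect of imbalance.

Its proof shows that, under pure normal noise, no design selects a given feature more often than an orthogonal one (Lemma A.2). Breheny (2019, Section 4 of the arXiv version) argued this for the expected number of selections with two features and left the general case unproved.

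### 3.3 Skewed Noise

For asymmetric noise, the first term in (7) need not vanish. We compute it for one standardized rare feature, writing $\phi$ for the standard normal density.

**Theorem 3.5.** *Assume (C1)–(C3) with $\mathcal R=\{1\}$, $\delta=1/2$, $\bar G$ invertible, and uniformly bounded features. Let $q_1\to1$ and $n\nu_1\to\infty$. Let the $\varepsilon_i/\sigma_\varepsilon$ be independent with a fixed law that has mean zero, variance one, third moment $\gamma$, and a finite fourth moment. Then*

$$
\operatorname E\hat\beta_1=\kappa g-\frac{\tau}{\sqrt n\,\nu_1}\left(\frac{\gamma\,b\,\phi(b)}{3(1+\alpha)}+o(1)\right)+o(1).
$$

If $\gamma b\ne0$, the conclusion of Theorem 3.2 therefore holds here if and only if $\sqrt n\,\nu_1\to\infty$, which is exactly condition (C4c). If $\sqrt n\,\nu_1\to0$, the expected coefficient diverges, even for $p=1$ and $\beta_1^*=0$.

### 3.4 High-Dimensional Data

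We now fix an arbitrary design and a feature $j$. Evaluate (6) at the support $\hat A$ of $\hat\beta$, and set

$$
\eta_j=\operatorname E\frac{h_j}{1-c_jh_j}\in[0,\infty],\qquad
\beta_j^\dagger=\beta_j^*+\sum_{k\ne j}G_{jk}\big(\beta_k^*-\operatorname E\hat\beta_k\big).
$$

Let $\tilde\beta_j$ be the estimate in an orthogonal design with true coefficient $\beta_j^\dagger$, that is,

$$
\tilde\beta_j=\frac{\tau}{\sqrt{\nu_j}}\cdot\frac{S_{\ell_j}\big(\sqrt{\nu_j}\,\beta_j^\dagger/\tau+Z\big)}{1+r_j},\qquad Z\sim\mathrm{Normal}(0,1).
$$

**Theorem 3.6.** *Let $\varepsilon\sim\mathrm{Normal}(0,\sigma_\varepsilon^2I)$. For all $n$, $p$, $X$, and $\beta^*$, the laws of $\hat\beta_j$ and $\tilde\beta_j$ are within total variation distance $6\eta_j$, and their means differ by at most $3\tau\eta_j/\sqrt{\nu_j}$. Moreover,*

$$
\left|\operatorname E\hat\beta_j-\frac{2\Phi(-\ell_j)}{1+r_j}\beta_j^\dagger\right|\le\frac{3\tau\eta_j}{\sqrt{\nu_j}}+\frac{\nu_j|\beta_j^\dagger|^3}{12\tau^2}.
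$$

*With $D_j^2=G_{j,-j}\Sigma_{-j,-j}^+G_{j,-j}^\top$, we have*

$$
\eta_j\le\frac{\nu_jD_j^2}{1-\nu_jD_j^2}
\qquad\text{and, if }\lambda_2>0,\qquad
\eta_j\le\Big(1+\frac1{r_j}\Big)\frac{\nu_j}{\alpha}\operatorname E\sum_{k\in\hat A\setminus\{j\}}\frac{G_{jk}^2}{s_k^2}. \tag{8}
$$

Hence, for fixed $\tau$, $b$, and $\alpha$, formula (2) holds up to $o(1)$ with $\beta_j^\dagger$ in place of $\beta_j^*$, provided that $\beta_j^\dagger$ stays bounded and $\eta_j=o(\sqrt{\nu_j})$. The growth of $p$ is unrestricted.

For a binary feature, $D_j$ is the Mahalanobis distance between its two class means, and the condition on $\eta_j$ holds whenever $D_j$ is bounded. The second bound in (8) involves only the selected features, so it can be small when $p>n$.

Breheny (2019, Theorem 2) gives a normal limit for the statistic $V_j$ behind this result, for fixed $p$ and asymptotically uncorrelated null features. Bellec and Zhang (2023) prove related approximations for debiased estimators under Gaussian random designs.

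### 3.5 The Weighted Elastic Net

Larsson and Wallin (2025, Theorem 3.3) also replace both $s_j$ and $s_j^2$ in (1) by the weight $\nu_j^\omega$. Their limit for the mean extends in the same way.

**Corollary 3.7.** *Assume (C1)–(C4), with these weights on the rare features, $\alpha>0$, and $\bar G$ invertible. Then $\operatorname E\hat\beta_{\mathcal R}$ tends to $0$ if $0\le\omega<1$, to $(\bar G_{\mathcal{RR}}+\alpha I)^{-1}g$ if $\omega=1$, and to $\bar G_{\mathcal{RR}}^{-1}g$ if $\omega>1$.*

## 4 Examples

### 4.1 One Rare and One Balanced Feature

In the design of Table 1, we have $\bar G_{12}=-1/2$, $\bar G_{21}=0$, and $s_2=4^{-\delta}$. Hence $g=\beta_1^*-(\beta_2^*-m)/2$.

Both ridge rows have $r_2=1$, so $m=4$ and $g=-1$. In the first row, $\kappa=1/2$. In the lasso row, $m=\operatorname ES_4(\beta_2^*+2\tau Z)$, so $\beta_2^*-m\to4$ and $g\to-1$ as $\beta_2^*\to\infty$.

### 4.2 Two Overlapping Rare Features

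Let two rare features have the same class balance and share a fraction $\rho\in(0,1)$ of their minority observations, so that $\bar G_{12}=\bar G_{21}=\rho$. For the standardized lasso,

$$
\operatorname E\hat\beta_1\to\bar\pi_{\{1,2\}}\beta_1^*+\bar\pi_{\{1\}}(\beta_1^*+\rho\beta_2^*).
$$

The support is $\{1\}$ when $|\xi_1|>b$ and $|\xi_2-\rho S_b(\xi_1)|\le b$. Since $\xi_2-\rho\xi_1$ is independent of $\xi_1$,

$$
\bar\pi_{\{1\}}=2\Phi(-b)\left[\Phi\Big(b\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)-\Phi\Big(-b\sqrt{\tfrac{1+\rho}{1-\rho}}\Big)\right].
$$

This design also shows that invertibility cannot be dropped from (C3) when $\delta>1/2$. Let the correlation $\rho_n$ tend to one and take $\beta^*=(1,-1)$. Ridge regression then has

$$
\operatorname E\hat\beta=\frac{1-\rho_n}{1-\rho_n+\alpha\nu_1^{2\delta-1}}\,\beta^*,
$$

which need not converge.

## 5 Discussion

The transition at $\delta=1/2$ found by Larsson and Wallin persists under dependence, but the limits at and above it change. They are governed by differences in class means, which can stay large while correlations vanish. Variance scaling ($\delta=1$) removes the shrinkage that a rare feature receives from its own penalty. It leaves the bias inherited from the common features.

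Theorem 3.2 keeps $p$ fixed and, for the lasso, requires a non-singular limit. Theorems 3.1 and 3.6 need neither assumption, but they express the mean through selection probabilities or through the biases of the other coefficients. All results concern squared-error loss and penalties that do not depend on the response. We have not treated cross-validated penalties or generalized linear models.

## A Additional Theory

In Sections A.1 and A.2, $U$ is any matrix with unit columns and $\ell_k,r_k\in[0,\infty)$ are arbitrary. We write $t(z)=T(U^\top z)$ for the minimum-norm minimizer of

$$
\tfrac12\|z-Ut\|^2+\sum_k\big(\ell_k|t_k|+\tfrac12r_kt_k^2\big).
$$

### A.1 Solution to the Elastic Net

The following facts are essentially known (Tibshirani and Taylor, 2012; Tibshirani, 2013). We prove them in the form that we need, with $\circ$ denoting the entrywise product.

**Lemma A.1.**

1. *The map $t$ is odd and continuous. Where it has sign vector $\varsigma$ and support $A$, we have $t_A=Q_A^+(U_A^\top z-\ell_A\circ\varsigma_A)$.*
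2. *On any affine subspace, the sign vector is locally constant outside finitely many hyperplanes of that subspace. The map $t$ is Lipschitz.*
3. *For a given sign vector, $(1-c_jh_j)V_j=u_j^\top(I-H_j)z+\text{constant}$.*

*Proof.* Oddness is clear. Appending the rows $\operatorname{diag}(\sqrt{r_k})$ to $U$ and zeros to $z$ gives a weighted lasso with a matrix $\tilde U$. By monotonicity of the subdifferential, all minimizers share the fit $\tilde Ut$, which is 1-Lipschitz in $z$. The optimal value is finite and convex in $z$, hence continuous. So the common value of $\sum_k\ell_k|t_k|$ is continuous as well.

The minimizers are the points with this fit and at most this penalty. They form a non-empty polyhedron $\{t:Mt\le d(z)\}$, with $M$ fixed and $d$ continuous. By Hoffman (1952), the Hausdorff distance between two such non-empty polyhedra is at most a constant times the distance between their right-hand sides. The minimum-norm point is therefore continuous.

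Optimality gives $Q_At_A=U_A^\top z-\ell_A\circ\varsigma_A$. Along $\ker Q_A$, the objective is affine near $t$, and hence constant. Minimality of the norm forces $t_A\perp\ker Q_A$, which proves part 1.

Thus $t$ agrees at each point with one of finitely many affine maps. Restrict these maps to the subspace. The points where two non-identical restrictions agree lie in finitely many hyperplanes. Near any other point, continuity forces $t$ to follow the affine map of that point's sign vector, so the signs stay the same. Integrating along segments shows that $t$ is Lipschitz.

For part 3, let $B=A\setminus\{j\}$. We have $Q_Bt_B=U_B^\top(z-u_jt_j)-\ell_B\circ\varsigma_B$ and $\ker Q_B\subseteq\ker U_B$. Hence $U_Bt_B=H_j(z-u_jt_j)+\text{constant}$. Substitute this and $t_j=c_j(V_j-\ell_j\varsigma_j)$ into $V_j=u_j^\top(z-U_Bt_B)$. ∎

### A.2 Selection Probability Under Pure Noise

**Lemma A.2.** *If $z$ is standard normal, then $\Pr(t_j(z)\ne0)\le2\Phi(-\ell_j)$. The inequality is strict if $\ell_j>0$, the columns of $U$ are linearly independent, and $u_j$ is not orthogonal to all the others.*

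*Proof.* We may assume $\ell_j>0$. Let $f(z)$ be the inner product of $u_j$ with the residual of the fit that omits feature $j$. If $|f(z)|<\ell_j$, that fit is optimal for the full problem. All minimizers share its residual, so they all have $t_j=0$.

By Lemma A.1, $f$ is odd, continuous, and piecewise affine, with gradients $(I-H)u_j$ where $0\preceq H\preceq I$. So $f$ is 1-Lipschitz, and $\Omega=\{f\le0\}$ has probability at least $1/2$. For any such set, the Gaussian isoperimetric inequality (Borell, 1975) states that $\Pr(\operatorname{dist}(z,\Omega)<x)\ge\Phi(x)$ for all $x>0$. Hence

$$
\Pr(f<\ell_j)\ge\Pr\big(\operatorname{dist}(z,\Omega)<\ell_j\big)\ge\Phi(\ell_j), \tag{9}
$$

and oddness gives the bound.

Under the additional assumptions, $U^\top z$ can be prescribed freely. Choose $z_0$ so that the fit without $j$ has all coefficients equal to one and $f(z_0)=\ell_j$. For this support we have $0<h_j<1$. Thus $f$ is affine near $z_0$, with $0<\|\nabla f\|^2\le1-h_j<1$.

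Along every segment from $z_0$, the function $f$ falls at rate at most one, and at rate at most $\sqrt{1-h_j}$ inside a fixed ball. Therefore $\operatorname{dist}(z_0,\Omega)>\ell_j$. Near $z_0$ there is then a non-empty open set on which $f<\ell_j<\operatorname{dist}(\cdot,\Omega)$. So the first inequality in (9) is strict. ∎

### A.3 An Expansion for Piecewise Affine Functions

Expansions of the following type are classical for smooth functions (Götze and Hipp, 1978; Barbour, 1986). We combine Barbour's cumulant argument with a smoothing bound for piecewise affine functions.

**Lemma A.3.** *Let $d_1,\dots,d_n\in\mathbb R^k$ satisfy $\sum_id_id_i^\top=I$, and put $L=\max_i\|d_i\|$. Let $Y=\sum_ie_id_i$, where the $e_i$ are independent and identically distributed with mean zero, variance one, third moment $\gamma$, and a finite fourth moment. Let $f$ be 1-Lipschitz and agree at each point with one of $N$ affine functions. Then, for standard normal $Z$,*

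$$
\operatorname Ef(Y)=\operatorname Ef(Z)+\frac\gamma6\sum_i\operatorname E\big[f(Z)\operatorname{He}(Z,d_i)\big]+O\big(L^{4/3}\log(e/L)\big),
$$

*where $\operatorname{He}(z,d)=(d^\top z)^3-3\|d\|^2d^\top z$. In particular, $\operatorname Ef(Y)-\operatorname Ef(Z)=O(L)$. The constants depend only on $k$, $N$, and $\operatorname Ee_1^4$.*

*Proof.* Note that $L\le1$, $\sum_i\|d_i\|^3\le kL$, and $\sum_i\|d_i\|^4\le kL^2$. Let $\sigma_s=(1-e^{-2s})^{1/2}$ and $f_s(x)=\operatorname Ef(e^{-s}x+\sigma_sZ)$. Then $\partial_sf_s=\Delta f_s-x^\top\nabla f_s$. Gaussian integration by parts gives $\|\nabla^lf_s\|_\infty=O(e^{-ls}\sigma_s^{1-l})$ for $1\le l\le4$.

For smooth $\varphi$, Taylor expansion at zero gives

$$
\operatorname E[e_i\varphi(e_i)]=\operatorname E\varphi'(e_i)+\tfrac\gamma2\operatorname E\varphi''(e_i)+O(\|\varphi'''\|_\infty).
$$

Apply this conditionally to each term of $Y^\top\nabla f_s(Y)=\sum_ie_id_i^\top\nabla f_s(Y)$. The first-derivative terms sum to $\operatorname E\Delta f_s(Y)$. Integrating over $s\ge s_0$, where $0<s_0\le1$, yields

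$$
\operatorname Ef_{s_0}(Y)-\operatorname Ef(Z)=\frac\gamma2\sum_i\int_{s_0}^\infty\operatorname E\nabla^3f_s(Y)[d_i,d_i,d_i]\,ds+O\big(L^2s_0^{-1/2}\big). \tag{10}
$$

This holds for every 1-Lipschitz $f$. The sum is $O(L\log(e/s_0))$, and $\operatorname E|f_{s_0}(Y)-f(Y)|=O(\sqrt{s_0})$. Taking $s_0=L^2$ shows that the 1-Wasserstein distance between $Y$ and $Z$ is $O(L\log(e/L))$.

By the bound on $\nabla^4f_s$, replacing $Y$ by $Z$ on the right of (10) therefore costs $O(L^2s_0^{-1/2}\log(e/L))$. Since $\operatorname{He}(\cdot,d)$ is a Hermite polynomial of degree three,

$$
\operatorname E\nabla^3f_s(Z)[d,d,d]=e^{-3s}\operatorname E[f(Z)\operatorname{He}(Z,d)].
$$

Integration gives the stated correction term, up to $O(Ls_0)$.

It remains to improve the smoothing error. Write $\sigma=\sigma_{s_0}$. Up to $O(s_0)$, the difference $\operatorname Ef_{s_0}(Y)-\operatorname Ef(Y)$ is the mean of

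$$
\tfrac12f(Y+\sigma Z)+\tfrac12f(Y-\sigma Z)-f(Y),
$$

with $Z$ independent of $Y$. This expression is at most $\sigma\|Z\|$ in absolute value. It vanishes unless $Y$ is within $\sigma\|Z\|$ of one of the at most $N^2$ hyperplanes where two distinct affine pieces agree.

By the Berry–Esseen theorem, every unit projection of $Y$ is within Kolmogorov distance $O(L)$ of a standard normal variable. Given $Z$, the event above thus has probability $O(\sigma\|Z\|+L)$. The smoothing error is therefore $O(s_0+L\sqrt{s_0})$. Take $s_0=L^{4/3}$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

The change of variables (4) is valid for any positive value of $\sigma_\varepsilon$. Fix $z=\varepsilon/\sigma_\varepsilon$, and let $A_a$ be the support of $t(z+aU\theta)$. By Lemma A.1, the map $a\mapsto t(z+aU\theta)$ is Lipschitz. For all but finitely many $a$, its derivative is $Q_{A_a}^+U_{A_a}^\top U\theta$. On the original scale this vector is $\beta^{A_a}$, so

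$$
\hat\beta(X\beta^*+\varepsilon)=\hat\beta(\varepsilon)+\int_0^1\beta^{A_a}\,da.
$$

Taking expectations gives (7). The last claim follows because $\hat\beta(\cdot)$ is odd. ∎

### B.2 Proof of Theorem 3.2

*Step 1: the solution map.* Let $F=\{j:\bar r_j=0\}$. This set is $[p]$ if $\alpha=0$, is $\mathcal R$ if $\alpha>0$ and $\delta>1/2$, and is empty otherwise. By (C3) and (3), $\bar R_{FF}$ is positive definite. So is $\bar R+\operatorname{diag}(\min(\bar r_j,1))$, since a null vector would have to be supported on $F$. For large $n$, the objective in (4) is therefore uniformly strongly convex, and $T$ is uniformly Lipschitz on $\mathbb R^p$, with $T(0)=0$.

Let $\bar T$ be the map (4) with the limiting parameters, where coordinates with $\bar\ell_j=\infty$ or $\bar r_j=\infty$ are fixed at zero. If $w_n\to w$, then every cluster point of the bounded sequence $T(w_n)$ solves the limit of (5). Hence $T(w_n)\to\bar T(w)$.

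*Step 2: the support.* Let $c(w)$ be the vector in (6) for the support of $T(w)$, and define $\bar c(w)$ likewise. By (5), $c_j=\mathbf 1\{|V_j|>\ell_j\}/(1+r_j)$. So $w_n\to w$ implies $c(w_n)\to\bar c(w)$, unless $|\bar V_j(w)|=\bar\ell_j$ for some coordinate that is not fixed at zero.

We show that this exceptional set is null for $w_a\sim\mathrm{Normal}(a\bar R\bar\theta,\bar R)$. Write $w_a=\bar U^\top z$, with $\bar U=\bar R^{1/2}$ and $z\sim\mathrm{Normal}(a\bar U\bar\theta,I)$. In the limiting problem, for any set $B\not\ni j$ of coordinates not fixed at zero,

$$
1-h_j=\min_x\Big\{\|\bar u_j-\bar U_Bx\|^2+\sum_{k\in B}\bar r_kx_k^2\Big\}.
$$

This is zero only if $\bar u_j$ lies in the span of $\{\bar u_k:k\in F\setminus\{j\}\}$. For $j\in F$, that contradicts $\bar R_{FF}\succ0$. For $j\notin F$, either $F$ is empty, or $F=\mathcal R$ and $j$ is common. In the latter case $\bar u_j$ is orthogonal to that span, because (3) and (C2) give

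$$
\bar G_{\mathcal{CR}}=0,\qquad\bar R_{\mathcal{CR}}=0. \tag{11}
$$

Thus $(I-H_j)\bar u_j\ne0$. On the exceptional set $\bar c_j=0$, so part 3 of Lemma A.1 confines $z$ to finitely many hyperplanes.

*Step 3: the ridge fits.* Let $C=\operatorname{diag}(c)$ for the support $A$. Dividing the $j$th normal equation by $n\nu_j(1+r_j)$ shows that $\beta^A$ solves

$$
(I-C+CG)\,v=CG\beta^*. \tag{12}
$$

By multilinearity in the rows,

$$
\det(I-C+CG)=\sum_{J\subseteq[p]}\det(R_{JJ})\prod_{j\in J}c_j\prod_{j\notin J}(1-c_j).
$$

Every term is non-negative. In the limit, the term with $J=\{j:\bar c_j=1\}\subseteq F$ is positive. So the solution $v(c,G)$ of (12) is continuous at each of the finitely many limit points, and the vectors $\beta^A$ are bounded.

We have $R\,a\theta+\xi\to w_a$ in distribution. This is immediate for normal noise. Otherwise it follows from Lindeberg's theorem, since $\max_{i,k}|U_{ik}|\le L\to0$. Step 2, the extended continuous mapping theorem, and dominated convergence now give

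$$
\sum_A\pi_A\beta^A\to\int_0^1\operatorname E\,v\big(\bar c(w_a),\bar G\big)\,da.
$$

*Step 4: the two blocks.* By (11), the limiting problem separates into a common and a rare block. The vectors $\bar c_{\mathcal C}$ and $\bar c_{\mathcal R}$ are independent. The law of $\bar c_{\mathcal R}$ does not depend on $a$, because $\bar\theta_{\mathcal R}=0$.

The common rows of (12) say that $v_{\mathcal C}$ is the noiseless ridge fit in the model with common features only. The argument of Section B.1, with design $\bar R_{\mathcal{CC}}^{1/2}$, gives $\int_0^1\operatorname Ev_{\mathcal C}\,da=m$. With $C=\operatorname{diag}(\bar c_{\mathcal R})$, the rare rows say that

$$
v_{\mathcal R}=(I-C+C\bar G_{\mathcal{RR}})^{-1}C\,\big[\bar G_{\mathcal{RR}}\beta_{\mathcal R}^*+\bar G_{\mathcal{RC}}(\beta_{\mathcal C}^*-v_{\mathcal C})\big].
$$

By independence,

$$
\int_0^1\operatorname Ev_{\mathcal R}\,da=\operatorname E\big[(I-C+C\bar G_{\mathcal{RR}})^{-1}C\big]\,g. \tag{13}
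$$

For rare features, $\ell_j=b\nu_j^{\delta-1/2}$ and $r_j=\alpha\nu_j^{2\delta-1}$. There are three cases.

- If $\delta<1/2$, at least one of these diverges, so $C=0$.
- If $\delta=1/2$, the matrix in brackets is $(\bar G_{AA}+\alpha I)^{-1}$ with probability $\bar\pi_A$.
- If $\delta>1/2$, both tend to zero, and $C=I$ almost surely by Step 2.

*Step 5: the noise term.* Under (C4a) or (C4b), the first term in (7) is zero. Under (C4c), let the columns of $W$ be an orthonormal basis for the column space of $U$, and let $d_i^\top$ be the rows of $W$. Then $\xi=U^\top WY$, where $Y=W^\top\varepsilon/\sigma_\varepsilon$.

The function $f(x)=T_j(U^\top Wx)$ is odd and uniformly Lipschitz, and it has at most $3^p$ affine pieces. Lemma A.3 gives $\operatorname E\hat\beta_j(\varepsilon)=O(L/\sqrt{\nu_j})\to0$. ∎

### B.3 Proof of Corollary 3.3

By Chebyshev's inequality, each class count divided by its expectation tends to one in probability. Likewise, each sample class mean differs from its population value by $o(1)$ in probability. Thus (C2), (C3), and $L\to0$ hold in probability. Applying Theorem 3.2 along almost surely convergent subsequences shows that $\operatorname E(\hat\beta\mid X)$ converges in probability to the stated limit. By (7), it now suffices to bound $\beta^A$ uniformly over binary designs.

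Let $\lambda_2>0$. Together with its intercept, $\beta^A$ is a weighted least-squares solution of a system with a zero–one matrix of full column rank. The system has one row per observation and one per penalty term, and its right-hand side has entries of size at most $\|\beta^*\|_1$.

By Cramer's rule and the Cauchy–Binet formula, a weighted least-squares solution is a convex combination of the solutions of the non-singular square subsystems (Ben-Tal and Teboulle, 1990). These subsystems have non-zero integer determinants, so $\|\beta^A\|_\infty\le(p+1)!\,\|\beta^*\|_1$. For $\lambda_2=0$, add the penalty $\epsilon\sum_j\nu_j\beta_j^2$ and let $\epsilon\to0$. ∎

### B.4 Proof of Theorem 3.4

*Part 1.* For $j\in A$, the $j$th diagonal entry of $(\bar G_{AA}+\alpha I)^{-1}$ is a ratio of principal minors. It is therefore unchanged when $\bar G$ is replaced by $\bar R$, and by the Schur complement formula it equals $1/(1+\alpha-h_j)$. Hence

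$$
K_{jj}=\operatorname E\left[\mathbf 1\{j\in A\}\frac{1-h_j}{1+\alpha-h_j}\right]\le\frac{\Pr(j\in A)}{1+\alpha}\le\kappa,
$$

where $A$ has law $\bar\pi$ and the last step is Lemma A.2.

Both inequalities are equalities if $\bar R_{jk}=0$ for all $k\ne j$. Otherwise, by (11), $\bar R_{jk}\ne0$ for some rare $k\ne j$. If $b>0$, the second inequality is then strict by Lemma A.2. If $b=0$, then $\alpha>0$, $A=\mathcal R$ almost surely, and $h_j>0$, so the first is strict.

*Parts 2 and 3.* Sufficiency follows from Theorem 3.2. For necessity, put $K=I$ when $\delta>1/2$. In both cases the limit is

$$
K\big[\beta^*_{\mathcal R}+\bar G_{\mathcal{RR}}^{-1}\bar G_{\mathcal{RC}}(\beta_{\mathcal C}^*-m)\big].
$$

Taking $\beta^*_{\mathcal C}=0$ gives $m=0$, so (2) forces $K=\kappa I$ when $\delta=1/2$. Thus $K$ is invertible in both cases, and $\bar G_{\mathcal{RC}}(\beta^*_{\mathcal C}-m)=0$ for every $\beta^*_{\mathcal C}$.

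Suppose that $\bar G_{\mathcal{RC}}$ has a row $x^\top\ne0$, and take $\beta_{\mathcal C}^*=\bar\Sigma_{\mathcal{CC}}^{-1}x$. In the model with common features only, the normal equations give

$$
x^\top(\beta_{\mathcal C}^*-\beta^A)=\min_{\operatorname{supp}v\subseteq A}\Big\{(\beta_{\mathcal C}^*-v)^\top\bar\Sigma_{\mathcal{CC}}(\beta_{\mathcal C}^*-v)+\alpha\sum_k\bar s_k^2v_k^2\Big\}\ge0.
$$

This is positive if $\alpha>0$ or $A=\emptyset$. If $\alpha=0$, then $b>0$, and the empty support has positive weight in (7). So $x^\top(\beta_{\mathcal C}^*-m)>0$, which is a contradiction. Hence $\bar G_{\mathcal{RC}}=0$.

It remains to show that $\bar G_{\mathcal{RR}}=I$ when $\delta=1/2$. Part 1 gives $\bar R_{\mathcal{RR}}=I$, so the rare $\bar c_j$ are independent with mean $\kappa\in(0,1)$. Pass to a subsequence and order the rare features by decreasing $\nu_j$. By (3), $N=\bar G_{\mathcal{RR}}-I$ is then strictly lower triangular.

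By (13), $K=\operatorname EM$, where $M=(I+CN)^{-1}C(I+N)$. Equivalently,

$$
M=C\big[I+N(I-M)\big].
$$

By induction, row $j$ of $N(I-M)$ depends only on $\bar c_1,\dots,\bar c_{j-1}$. Taking expectations gives $K=\kappa[I+N(I-K)]$. Since $K=\kappa I$, we obtain $\kappa(1-\kappa)N=0$, so $N=0$. ∎

### B.5 Proof of Theorem 3.5

Here $L=O((n\nu_1)^{-1/2})\to0$. Steps 1–4 of Section B.2 use the noise only through the normal limit of $\xi$, so the first coordinate of the sum in (7) tends to $\kappa g$.

For the noise term, apply Lemma A.3 with $d_i=R^{-1/2}U_{i\cdot}^\top$ and the odd function $f(x)=T_1(R^{1/2}x)$. A direct calculation gives

$$
\sqrt{n\nu_1}\sum_iU_{i1}^3=1-2q_1\to-1.
$$

If $k$ is common, then $|\sum_iU_{ik}U_{il}U_{il'}|\le\max_i|U_{ik}|=O(n^{-1/2})$ for all $l,l'$. Hence the tensor $\sqrt{n\nu_1}\sum_iU_{i\cdot}^{\otimes3}$ converges to the tensor whose only non-zero entry is $-1$ in position $(1,1,1)$. By (11), $\bar R^{-1/2}$ fixes the first basis vector, so $\sqrt{n\nu_1}\sum_id_i^{\otimes3}$ has the same limit.

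The polynomial $\operatorname{He}(z,d)$ is linear in $d^{\otimes3}$. By Step 1, $f(x)\to S_b(x_1)/(1+\alpha)$, with $|f(x)|=O(\|x\|)$ uniformly. Dominated convergence gives

$$
\sqrt{n\nu_1}\,\operatorname ET_1(\xi)\to-\frac{\gamma}{6(1+\alpha)}\operatorname E\big[S_b(Z)(Z^3-3Z)\big].
$$

Integration by parts shows that the last expectation is $2\int_b^\infty(x^2-1)\phi(x)\,dx=2b\phi(b)$. The result follows because $\operatorname E\hat\beta_1(\varepsilon)=\tau\nu_1^{-1/2}\operatorname ET_1(\xi)$. ∎

### B.6 Proof of Theorem 3.6

We may assume $\eta_j<\infty$, so that $c_jh_j<1$ almost surely. Regard $V_j$ as a Lipschitz function of the standard normal vector $z=\varepsilon/\sigma_\varepsilon$. By (3) and (5),

$$
\mu:=\operatorname EV_j=\theta_j+\sum_{k\ne j}R_{jk}(\theta_k-\operatorname Et_k)=\sqrt{\nu_j}\,\beta_j^\dagger/\tau.
$$

By Lemma A.1, almost everywhere

$$
\nabla V_j=\frac{(I-H_j)u_j}{1-c_jh_j}=(1-x)u_j+v,\qquad v\perp u_j.
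$$

Since $\|H_ju_j\|^2\le h_j$, we have

$$
0\le x=\frac{(1-c_j)h_j}{1-c_jh_j}\le h_j,\qquad\|v\|^2\le\frac{h_j(1-h_j)}{(1-c_jh_j)^2}\le\frac{h_j}{1-c_jh_j}.
$$

We now use Stein's method as in Chatterjee (2009). Let $z_a=az+\sqrt{1-a^2}\,z'$, where $z'$ is an independent copy of $z$, and let $x_a,v_a$ be the values of $x,v$ at $z_a$. Then

$$
\operatorname E\big|1-\nabla V_j(z)^\top\nabla V_j(z_a)\big|\le\operatorname E\big[x+x_a+\tfrac12\|v\|^2+\tfrac12\|v_a\|^2\big]\le3\eta_j.
$$

For $\varphi$ with a bounded continuous derivative, the Gaussian covariance identity reads

$$
\operatorname E[(V_j-\mu)\varphi(V_j)]=\int_0^1\operatorname E\big[\varphi'(V_j(z))\,\nabla V_j(z)^\top\nabla V_j(z_a)\big]\,da.
$$

It follows that $|\operatorname E[\varphi'(V_j)-(V_j-\mu)\varphi(V_j)]|\le3\eta_j\|\varphi'\|_\infty$.

Stein's equation $\varphi'(x)-(x-\mu)\varphi(x)=f(x)-\operatorname Ef(\mu+Z)$ has a solution with $\|\varphi'\|_\infty\le2$ if $f$ is continuous with values in $[0,1]$, and with $\|\varphi'\|_\infty\le1$ if $f$ is 1-Lipschitz (Chen et al., 2011, Lemma 2.4). So $V_j$ and $\mu+Z$ are within $6\eta_j$ in total variation and within $3\eta_j$ in 1-Wasserstein distance. The first two claims follow from (4) and (5), since $S_{\ell_j}$ is 1-Lipschitz.

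The function $\psi(\mu)=\operatorname ES_{\ell_j}(\mu+Z)$ is odd, with $\psi'(\mu)=\Phi(\mu-\ell_j)+\Phi(-\mu-\ell_j)$ and $|\psi'''|\le2\phi(1)<1/2$. Therefore $|\psi(\mu)-2\Phi(-\ell_j)\mu|\le|\mu|^3/12$, which gives the third claim.

Finally, $H_j$ is dominated by the projection onto the span of the other columns of $U$. So $h_j\le\nu_jD_j^2$, which gives the first bound in (8). If $\lambda_2>0$, then $1-c_jh_j\ge r_j/(1+r_j)$. Since $Q_B\succeq\operatorname{diag}(r_B)$, we also have

$$
h_j\le\sum_{k\in B}\frac{R_{jk}^2}{r_k}=\frac{\nu_j}{\alpha}\sum_{k\in B}\frac{G_{jk}^2}{s_k^2},
$$

which gives the second. ∎

### B.7 Proof of Corollary 3.7

Representation (4) holds with $\ell_j=b\nu_j^{\omega-1/2}$ and $r_j=\alpha\nu_j^{\omega-1}$ for the rare features. Since $\bar R\succ0$, the derivation of (13) and Step 5 of Section B.2 require only that these parameters converge in $[0,\infty]$.

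If $\omega<1$, then $\bar r_j=\infty$ and $C=0$. If $\omega\ge1$, then $\bar\ell_j=0$, so every rare feature is almost surely selected in the limiting problem. This gives $C=I/(1+\alpha)$ for $\omega=1$ and $C=I$ for $\omega>1$. Substituting these values into (13) completes the proof. ∎
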